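# Optimal Rates for Viscosity Fixed Point Algorithms with Linesearch and the Threshold for Inertial Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast an algorithm can converge in norm to the point selected by viscosity approximation in a Hilbert space. For nonexpansive and for strongly quasi-nonexpansive mappings with an error bound, the viscosity iteration without inertia has the best worst-case order among all deterministic and randomized methods. Under a linear error bound this order is $n^{-1/2}$. We then treat convex bilevel problems with quadratic growth, linesearch stepsizes bounded below, and a gradient with an arbitrary modulus of continuity $\omega$. We find the optimal order for every $\omega$ and attain it by one inertial linesearch algorithm that does not know $\omega$. The order $n^{-1/2}$ can be beaten if and only if $\omega(s)=o(\sqrt s)$.

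*Key words and phrases:* viscosity approximation; inertial algorithm; linesearch; convex bilevel optimization; error bound; oracle complexity.

## 1. INTRODUCTION

Many optimization problems can be written as a fixed point equation with more than one solution, and a rule is then needed to choose among the solutions. Let $\mathcal H$ be a real Hilbert space, $\Gamma\subset\mathcal H$ a nonempty closed convex solution set, and $F:\mathcal H\to\mathcal H$ a $k$-contraction. Viscosity approximation chooses the unique point
$$x^*=P_\Gamma F(x^*).\tag{1.1}$$
The main example is the convex bilevel problem
$$\min_{x\in\Gamma}\phi(x),\qquad \Gamma=\arg\min h,\qquad h=f+g,\tag{1.2}$$
where $f$ is convex and differentiable, $g$ is proper, lower semicontinuous and convex, and $\phi$ is strongly convex with Lipschitz gradient. Its solution is (1.1) with $F=I-s\nabla\phi$ for small $s>0$.

For $\Gamma=\operatorname{Fix}T$, the basic scheme is due to Halpern [1] and Moudafi [2].

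> **Algorithm 1** (viscosity iteration). Choose $x_1$ and compute
> $$x_{n+1}=\gamma_nF(x_n)+(1-\gamma_n)Tx_n,\qquad \gamma_n=\min\Big\{1,\frac{2}{(1-k)n}\Big\}.$$

Sabach and Shtern [3] applied it to (1.2) and proved $\|x_n-Tx_n\|=O(1/n)$. Shehu et al. [4] added inertia. Both works need a Lipschitz constant of $\nabla f$, which the linesearch of Bello Cruz and Nghia [5] avoids. We fix $\sigma>0$, $\theta\in(0,1)$ and $\delta\in(0,\frac18)$ throughout.

> **Linesearch 1.1.** Put $J(x,\alpha)=\operatorname{prox}_{\alpha g}(x-\alpha\nabla f(x))$. Let $\alpha(x)$ be the first of $\sigma,\theta\sigma,\theta^2\sigma,\dots$ with
> $$\alpha\|\nabla f(J(x,\alpha))-\nabla f(x)\|\le\delta\|J(x,\alpha)-x\|.$$
> Write $Jx=J(x,\alpha(x))$.

Sae-jia and Suantai [6] combined this linesearch with two inertial terms.

> **Algorithm 2** ([6, Algorithm 7]). Compute
> $$w_n=x_n+\theta_n(x_n-x_{n-1})+\delta_n(x_{n-1}-x_{n-2}),$$
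> $$x_{n+1}=\gamma_nF(x_n)+(1-\gamma_n)J(Jw_n).$$
> The coefficients $\theta_n,\delta_n$ are truncated so that each inertial term has norm at most $\tau_n$. Here $\gamma_n\in(0,1)$, $\gamma_n\to0$, $\sum\gamma_n=\infty$ and $\tau_n/\gamma_n\to0$.

They proved $x_n\to x^*$ when $\nabla f$ is uniformly continuous and the stepsizes are bounded below, and they observed acceleration in experiments. This leaves two questions. How fast can $x_n$ approach $x^*$? Can inertia, or any other device, improve on Algorithm 1?

Without an error bound no uniform rate can be expected; compare Zhang et al. [7]. We therefore add quadratic growth to uniform versions of the hypotheses of [6]. Write $d(x)=\operatorname{dist}(x,\Gamma)$. A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Every uniformly continuous mapping on $\mathcal H$ has one.

**Assumption 1.2.** There are a modulus $\omega$ and constants $\mu>0$ and $a\in(0,\sigma]$ such that, for all $x,y\in\mathcal H$:

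- (A1) $\|\nabla f(x)-\nabla f(y)\|\le\omega(\|x-y\|)$;
- (A2) $h(x)-\min h\ge\mu\min\{d(x)^2,d(x)\}$;
- (A3) $\alpha(x)\ge a$.

The closest earlier results are the following. Lieder [8] and Park and Ryu [9] established the optimality of Halpern's iteration for the residual $\|x-Tx\|$. Borwein, Li and Tam [10] gave rates of convergence to *some* fixed point under error bounds. Neither quantity measures the distance to the selected point. For that distance, Barros et al. [11] proved upper bounds for Halpern's iteration under Hölder error bounds. Pang [12] gave upper and lower bounds for projection methods that treat one constraint at a time.

For (1.2) with *Lipschitz* gradient and quadratic growth, the penalty method of Chen et al. [13] gives order $1/n$ up to a logarithm. Nesterov momentum with a vanishing outer term is analysed by Boţ et al. [14] and Shehu [15], again for Lipschitz gradients.

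We prove matching upper and lower bounds for general error bounds and general moduli. In the power cases they read as follows.

| Problem class | Optimal order of the distance to $x^*$ | Attained by |
|---|---|---|
| $T$ nonexpansive, $\lVert x-Tx\rVert\gtrsim d(x)^r$ near $\Gamma$ | $n^{-1/(2r)}$ | Algorithm 1 |
| $T$ strongly quasi-nonexpansive, same bound | $n^{-1/(4r-2)}$ | Algorithm 1 |
| (1.2) under Assumption 1.2, $\omega(s)=Ls^\nu$ | $n^{-\max\{1/2,\ (1+3\nu)/(6-2\nu)\}}$ | Algorithm 3 below |

Thus no method improves the order of viscosity approximation for general fixed point problems. In the linesearch setting, an improvement is possible exactly when $\nu>\frac12$. The lower bounds hold in $\ell^2$ and allow arbitrary memory, adaptivity and randomization.

Shifted coordinate functions and smoothing by infimal convolution are established tools for lower bounds [16, 17], as is a dominating term that blinds distant queries [18]. The new constructions are a firmly nonexpansive mapping that reveals only one constraint per evaluation, and a hard function on which Linesearch 1.1 never backtracks. The use of a tolerance in the linesearch of Algorithm 3 follows Nesterov [19].

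Section 2 collects definitions and lemmas. Section 3 proves the main results. Section 4 applies them to Algorithm 2 and to a learning model, and Section 5 concludes.

## 2. PRELIMINARIES AND LEMMAS

Put $R=1/(1-k)$ and $p=F(x^*)-x^*$. We normalize the problems by
$$\|x_1-x^*\|\le1,\qquad\|p\|\le1.\tag{2.1}$$
Other bounds would change only the constants in the upper estimates. Since $\langle p,P_\Gamma x-x^*\rangle\le0$,
$$\langle p,x-x^*\rangle\le d(x)\qquad\forall x\in\mathcal H.\tag{2.2}$$

**Definition 2.1.** An *oracle* answers a query $x$ with $Tx$ in the fixed point problem, and with $(f(x),\nabla f(x))$ in problem (1.2). A *method* computes its estimate $\hat x_n$ and its $(n+1)$-st query as Borel functions of the first $n$ answers and a random seed. It knows $x_1$, $F$, $g$ and all constants of the problem class.

**Definition 2.2.** A *gauge* is a continuous function $\rho$ on $[0,\infty)$ such that $\rho(t)/t$ is nondecreasing on $(0,\infty)$ with values in $(0,\frac18]$. Consider mappings $T:\mathcal H\to\mathcal H$ with $\Gamma=\operatorname{Fix}T\ne\emptyset$ and
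$$\|x-Tx\|\ge\rho(d(x))\qquad\forall x.\tag{2.3}$$
The class $\mathcal T_1(\rho)$ consists of those that are nonexpansive. The class $\mathcal T_2(\rho)$ consists of those that are strongly quasi-nonexpansive, in the sense that
$$\|Tx-z\|^2\le\|x-z\|^2-\tfrac12\|x-Tx\|^2\qquad\forall x\in\mathcal H,\ z\in\Gamma.\tag{2.4}$$

Put $\rho_1(t)=\rho(t)$ and $\rho_2(t)=\rho(t)^2/t$, with $\rho_2(0)=0$. For the class $\mathcal T_i(\rho)$ define
$$t_n=\rho_i^{-1}(1/n).$$
Since $\rho_i(t)/t$ is nondecreasing and at most $1$, the sequence $t_n$ decreases, $nt_n$ is nondecreasing, and $t_n\ge1/n$.

**Definition 2.3.** For a modulus $\omega$, let $\varepsilon_n>0$ solve
$$\omega(\varepsilon_nn^{-3/2})=\sqrt n\,\varepsilon_n^3.\tag{2.5}$$

The quotient $\omega(\varepsilon n^{-3/2})/(\sqrt n\varepsilon^3)$ decreases in $n$, and it decreases strictly from $\infty$ to $0$ in $\varepsilon$. Hence $\varepsilon_n$ is well defined and decreasing, and (2.5) shows that it tends to $0$. With $s_n=\varepsilon_nn^{-3/2}$ we have $\omega(s_n)/s_n=(n\varepsilon_n)^2$, so $n\varepsilon_n$ is nondecreasing. For $\omega(s)=Ls^\nu$,
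$$\varepsilon_n=L^{1/(3-\nu)}n^{-(1+3\nu)/(6-2\nu)}.$$

**Lemma 2.4.** *Let $0\le e<c\le n_0$ and $C\ge0$, and let $u_n>0$ be such that $n^eu_n$ is nondecreasing. If $a_{j+1}\le(1-c/j)a_j+Cu_j/j$ for $n_0\le j<n$, then*
$$a_n\le\max\{a_{n_0}/u_{n_0},\,C/(c-e)\}\,u_n.$$

*Proof.* Use induction and $u_{j+1}\ge(1+1/j)^{-e}u_j\ge(1-e/j)u_j$. □

**Lemma 2.5.** *Let $x^+=\operatorname{prox}_{\alpha g}(w-\alpha\nabla f(w)+v)$ and $\Delta=x^+-w$. If $\alpha\|\nabla f(x^+)-\nabla f(w)\|\le\delta(\|\Delta\|+s)$, then for every $y\in\operatorname{dom}g$,*
$$\alpha\,(h(x^+)-h(y))\le\langle v-\Delta,x^+-y\rangle+\delta(\|\Delta\|+s)\|\Delta\|.$$

*Proof.* We have $(v-\Delta)/\alpha-\nabla f(w)\in\partial g(x^+)$. Add the resulting subgradient inequality to
$$f(x^+)-f(y)\le\langle\nabla f(x^+),\Delta\rangle+\langle\nabla f(w),w-y\rangle,$$
and apply the Cauchy–Schwarz inequality. □

**Lemma 2.6.** *Under Assumption 1.2, the mapping $J$ has fixed point set $\Gamma$ and satisfies (2.4). Moreover,*
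$$\|x-Jx\|\ge\min\{\tfrac12,\tfrac{a\mu}{4R}\}\,d(x)\qquad\text{if }d(x)\le R.$$
*There is also a constant $\Lambda$, depending only on $\omega,\mu,a,\delta,k$, such that*
$$\|\nabla f(x)-\nabla f(x^*)\|\le\Lambda d(x)\qquad\forall x.\tag{2.6}$$

*Proof.* The equality $\operatorname{Fix}J=\Gamma$ is the optimality condition for $h$. Lemma 2.5 with $v=0$ and $s=0$ gives the inequality of [6, Lemma 3.4]:
$$2\alpha(x)(h(Jx)-\min h)+(1-2\delta)\|x-Jx\|^2\le\|x-z\|^2-\|Jx-z\|^2\qquad(z\in\Gamma).$$
This implies (2.4). Now take $z=P_\Gamma x$, $0<d=d(x)\le R$ and $e=\|x-Jx\|$. If $e\le d/2$, then $d(Jx)\ge d/2$, and (A2) and (A3) give $2a\mu d^2/(4R)\le2de$. This proves the error bound.

For $y,z\in\Gamma$, monotonicity of $\nabla f$ and $\partial g$ gives $\langle\nabla f(y)-\nabla f(z),y-z\rangle=0$. Hence $y$ minimizes $f-\langle\nabla f(z),\cdot\rangle$, so $\nabla f$ is constant on $\Gamma$.

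For $d(x)\ge1$, (2.6) follows from $\omega(d)\le\omega(1)d$. For $d(x)\le1$, the error bound and (2.4) show that $d(J^jx)$ decreases geometrically and that $\|J^{j+1}x-J^jx\|\le2d(J^jx)$. Thus $J^jx$ converges to a point of $\Gamma$ along a path of length $O(d(x))$. By the linesearch test, each step changes $\nabla f$ by at most $\delta/a$ times its length. Summing proves (2.6). □

## 3. MAIN RESULTS

We begin with the fixed point problem. The upper bound combines the residual estimate of [3] with the passage from $d(x_n)$ to $\|x_n-x^*\|$, which was used for Hölder error bounds in [11].

**Theorem 3.1.** *Let $i\in\{1,2\}$ and $T\in\mathcal T_i(\rho)$. Algorithm 1 satisfies*
$$\|x_n-x^*\|\le C\min\{1,\sqrt{t_n}\},$$
*where $C$ depends only on $k$. The bound (2.3) is needed only where $d(x)\le R$.*

*Proof.* By induction, $x_n$, $Tx_n$ and $F(x_n)$ lie within distance $R$ of $x^*$. Hence
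$$\|x_{n+1}-Tx_n\|\le4R^2/n.\tag{3.1}$$
Put $n_0=\lceil2R\rceil+1$ and $d_n=d(x_n)$. We first show that $d_n\le Ct_n$.

Let $i=1$. Subtracting consecutive iterations gives, for $n\ge n_0$,
$$\|x_{n+1}-x_n\|\le(1-2/n)\|x_n-x_{n-1}\|+2R(\gamma_{n-1}-\gamma_n).$$
Lemma 2.4 and (3.1) yield $\rho(d_n)\le\|x_n-Tx_n\|\le C/n$ with $C\ge1$. Therefore $d_n\le Ct_n$.

Let $i=2$. By (2.3), (2.4) and (3.1),
$$d_{n+1}\le d_n-\tfrac14\rho_2(d_n)+4R^2/n.$$
We prove $d_n\le80R^2t_n$ by induction, the case $n=1$ being clear. If $d_n\le20R^2t_n$, then $d_{n+1}\le24R^2t_n\le80R^2t_{n+1}$. Otherwise $\rho_2(d_n)\ge20R^2/n$, and
$$d_{n+1}\le d_n-R^2/n\le(1-1/n)d_n\le80R^2t_{n+1}.$$

In both cases, the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ with $y=\gamma_np$, together with (2.2), gives
$$\|x_{n+1}-x^*\|^2\le(1-2/n)\|x_n-x^*\|^2+2\gamma_nd_{n+1}\qquad(n\ge n_0).$$
Lemma 2.4 with $u_n=t_n\ge1/n$ completes the proof. □

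All our lower bounds use the following family of problems. Let $\mathcal H=\ell^2$, with basis $e_0,e_1,\dots$, coordinates $x(l)$, and tails $|x|_m=(\sum_{l\ge m}x(l)^2)^{1/2}$. Fix $N\in\mathbb N\cup\{\infty\}$, $G>0$, and a positive, strictly decreasing, summable sequence $(b_j)_{j\le N+1}$. For integers $1\le m_1<m_2<\cdots$, which will be hidden from the method, define for $1\le j\le N$
$$v_j=e_0+Ge_{m_j},\qquad \ell_j(x)=\langle v_j,x\rangle+b_j,\qquad\xi_j=\frac{b_j-b_{j+1}}{4G}.$$
Put
$$S(x)=\max\Big\{0,\sup_{1\le j\le N}\ell_j(x)\Big\},\qquad u=\frac1{G^2}\sum_{j\le N}b_j\,e_0,\qquad x^*=-\frac1G\sum_{j\le N}b_je_{m_j}.$$
We take $F\equiv u$ and $x_1=u$, which corresponds to $\phi=\frac12\|\cdot-u\|^2$. The point $u$ does not depend on $(m_j)$.

Every $\ell_j$ vanishes at $x^*$, and $u-x^*=G^{-2}\sum b_jv_j$. Consequently
$$x^*=P_\Gamma u\quad\text{for every closed convex }\Gamma\text{ with }x^*\in\Gamma\subset\{S=0\}.\tag{3.2}$$
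The definition of $\xi_i$ also gives
$$|x|_{m_i}\le2\xi_i\quad\Longrightarrow\quad\ell_j(x)\le\ell_i(x)\quad\text{for all }j>i.\tag{3.3}$$

A family of oracles $O$ indexed by $(m_j)$ is called a *chain* if, for each $i$, there is a Borel map $O^i$ that depends only on $m_1,\dots,m_i$ and satisfies $O(x)=O^i(x)$ whenever $|x|_{m_i}\le\xi_i$.

**Lemma 3.2.** *For every chain and every method there is a choice of $(m_j)$ such that, with probability at least $\frac12$,*
$$\|\hat x_n-x^*\|\ge\frac3{4G}\Big(\sum_{n<j\le N}b_j^2\Big)^{1/2}\qquad\text{for all }n<N.$$

*Proof.* Run the method while answering its $i$-th query with $O^i$. Once $m_1,\dots,m_{i-1}$ are chosen, the $i$-th query and the estimate $\hat x_{i-1}$ are well-defined random elements of $\ell^2$. Their tails tend to zero for every seed. We can therefore choose $m_i>m_{i-1}$ so that both tails $|\cdot|_{m_i}$ are at most $\xi_i$, except with probability at most $2^{-i-1}$.

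With probability at least $\frac12$ this holds for all $i$. On that event, induction shows that the run coincides with the run on the true oracle. Hence $\|\hat x_n-x^*\|\ge|x^*|_{m_{n+1}}-\xi_{n+1}$. Finally, $\xi_{n+1}\le b_{n+1}/(4G)$. □

For $n\ge1$ and $0<t\le\frac12$, the *standard data* $(n,t)$ are
$$N=2n,\qquad G^2=4tN,\qquad b_j=t(2-j/N).$$
For these data, $t\le b_j\le2t$ when $j\le N$, and every $\xi_j$ equals $\xi=\sqrt t/(8N^{3/2})$. Also $\|u-x^*\|^2\le\frac14+t$, so (2.1) holds. Lemma 3.2 gives
$$\mathbb P\big(\|\hat x_n-x^*\|\ge\sqrt t/4\big)\ge\tfrac12.\tag{3.4}$$

Projection onto a most violated constraint gives a chain, but it is discontinuous. The next lemma obtains a firmly nonexpansive chain from the increments of a running maximum.

**Lemma 3.3.** *Let $\eta=2G^2/(1+G^2)$, $Q_0=0$, and*
$$Q_j(x)=\frac1\eta\max_{1\le i\le j}\big(\ell_i(x)-(1-\eta)S(x)\big)_+,\qquad q_j=Q_j-Q_{j-1},$$
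$$B(x)=\frac1{1+G^2}\sum_{j\le N}q_j(x)v_j.$$
*Then $B$ is firmly nonexpansive and is a chain. Its coordinates are nonnegative, its zero set is $\{S=0\}$, and $\|B(x)\|\ge S(x)/(1+G^2)$.*

*Proof.* We have $q_j\ge0$ and $\sum_jq_j=\sup_jQ_j=S$. This proves absolute convergence and the last three assertions. If $|x|_{m_i}\le\xi_i$, then (3.3) shows that $S(x)$ is determined by $\ell_1,\dots,\ell_i$ and that $q_j(x)=0$ for $j>i$. Thus $B$ is a chain.

By construction,
$$r_j:=(1-\eta)S+\eta Q_j-\ell_j\ge0,\qquad q_jr_j=0.$$
Let $\Delta$ denote the difference of values at two points. Then $\Delta q_j\,\Delta r_j\le0$. Since $\Delta Q_j=\sum_{i\le j}\Delta q_i$, we also have
$$\sum_j\Delta q_j\,\Delta Q_j=\tfrac12(\Delta S)^2+\tfrac12\sum_j(\Delta q_j)^2.$$
It follows that
$$\begin{aligned}(1+G^2)\langle\Delta B,\Delta x\rangle&=\sum_j\Delta q_j\,\Delta\ell_j\ \ge\ \Big(1-\frac\eta2\Big)(\Delta S)^2+\frac\eta2\sum_j(\Delta q_j)^2\\&=\frac{(\Delta S)^2+G^2\sum_j(\Delta q_j)^2}{1+G^2}=(1+G^2)\|\Delta B\|^2.\qquad\square\end{aligned}$$

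**Theorem 3.4.** *Let $\rho$ be a gauge, $i\in\{1,2\}$ and $n\ge1$. For every method there are $T\in\mathcal T_i(\rho)$ on $\ell^2$ and a constant $F$, satisfying (2.1), such that with probability at least $\frac12$*
$$\|\hat x_n-x^*\|\ge\tfrac1{100}\min\{1,\sqrt{t_n}\}.$$
*For $i=1$, the mapping $T$ is firmly nonexpansive. Hence Algorithm 1 is optimal on both classes, up to a factor depending only on $k$.*

*Proof.* Use the standard data with $t=\min\{1,t_n\}/512$. Then $\rho_i(4t)\le1/(128n)$, and therefore
$$\frac{\rho_i(s)}s\le\frac1{64G^2}\qquad(0<s\le4t).\tag{3.5}$$
Let $B_1=B$. Let $B_2(x)=S(x)v_j/(1+G^2)$, where $j$ is the first index that maximizes $\ell_j(x)$. Thus $x-B_2(x)$ is the projection of $x$ onto $\{\ell_j\le0\}$. Write $x_+$ for the coordinatewise positive part of $x$, and define
$$Tx=x-\tfrac12\big(x_++B_i(x)\big).$$
This is a chain by Lemma 3.3 and (3.3). Both $x_+$ and $B_i(x)$ have nonnegative coordinates, so
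$$\|x-Tx\|\ge\tfrac12\max\{\|x_+\|,\|B_i(x)\|\},\qquad\Gamma=\{x:x_+=0,\ S(x)=0\}.$$
In particular, (3.2) applies.

For $i=1$, the mapping $T$ is an average of two firmly nonexpansive mappings. For $i=2$, the point $Tx$ is an average of projections of $x$ onto two convex sets containing $\Gamma$, which gives (2.4).

It remains to check (2.3). Put $y=x-x_+$. Then $y-S(y)e_0\in\Gamma$ and $S(y)\le\min\{S(x),2t\}$. Hence
$$d:=d(x)\le\|x_+\|+\min\{S(x),2t\}.$$
If $\|x_+\|\ge d/2$, then $\|x-Tx\|\ge d/4\ge\rho(d)$. Otherwise $d\le4t$ and $S(x)\ge d/2$, so
$$\|x-Tx\|\ge\frac d{8\max\{1,G^2\}}\quad(i=1),\qquad\|x-Tx\|\ge\frac d{8\max\{1,G\}}\quad(i=2).$$
Each bound is at least $\rho(d)$, by (3.5) and $\rho(d)\le d/8$. Now apply (3.4), noting that $4\sqrt{512}<100$. □

The mapping in Theorem 3.4 depends on $n$. At the cost of a logarithmic factor, one mapping serves for all $n$, and its error bound constant can be arbitrarily close to the value $1$ of a metric projection.

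**Theorem 3.5.** *Let $\kappa>1$. For every method there are $u\in\ell^2$ and a firmly nonexpansive $T$ with $d(x)\le\kappa\|x-Tx\|$ for all $x$ such that, with probability at least $\frac12$,*
$$\|\hat x_n-P_{\operatorname{Fix}T}u\|\ge\frac{c_\kappa}{\sqrt n\,\log^2(n+1)}\qquad\text{for all }n\ge1,$$
*where $c_\kappa>0$ depends only on $\kappa$.*

*Proof.* Take $N=\infty$, $G^2=\kappa-1$, $b_j=1/(j\log^2(j+1))$ and $T=I-B$. Then $d(x)\le S(x)\le\kappa\|B(x)\|$. Apply Lemmas 3.2 and 3.3 with $\sum_{j>n}b_j^2\ge nb_{2n}^2$. □

The Picard iterates of this mapping converge linearly to a fixed point. The slow rate is therefore entirely the cost of selection.

We turn to the bilevel problem (1.2). By Lemma 2.6 and Theorem 3.1, Algorithm 1 with $T=J$ has order $n^{-1/2}$ under Assumption 1.2. The following algorithm exploits whatever further smoothness is present.

> **Algorithm 3** (inertial viscosity algorithm with a tolerant linesearch).
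>
> **Initialization:** Choose $x_0=x_1$. Put $\alpha_0=\sigma$ and $\lambda_n=8/(n+7)$. For $n\ge1$:
>
> **Step 1.** Compute the two inertial points
> $$w_n=x_n+\frac{n-2}{n+7}(x_n-x_{n-1}),\qquad z_n=x_n+\frac{n-2}8(x_n-x_{n-1}).$$
> **Step 2.** Put
> $$X(\alpha)=\operatorname{prox}_{\alpha g}\big(w_n-\alpha\nabla f(w_n)+R\lambda_n^2(F(z_n)-z_n)\big).$$
> Let $\alpha_n$ be the first of $\alpha_{n-1},\theta\alpha_{n-1},\dots$ with
> $$\alpha\|\nabla f(X(\alpha))-\nabla f(w_n)\|\le\delta\big(\|X(\alpha)-w_n\|+\lambda_n^{5/2}\alpha^{-1/2}\big).\tag{3.6}$$
> **Step 3.** Set $x_{n+1}=X(\alpha_n)$.

The algorithm uses $k$, but none of $\omega$, $\mu$ and $a$.

**Theorem 3.6.** *Under (A1) and (A2), the first $n$ iterations of Algorithm 3 make $n+O(\log(n+1))$ linesearch trials, and $\|x_n-x^*\|\le C\varepsilon_n$. If (A3) also holds, then*
$$\|x_n-x^*\|\le C\min\{\varepsilon_n,n^{-1/2}\}.$$
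*The constants depend only on $\omega,\mu,k,\sigma,\theta,\delta$ and, in the last bound, on $a$.*

*Proof.* Put
$$A_n=\alpha_n/\lambda_n^2,\quad D_n=h(x_n)-\min h,\quad Z_n=\tfrac12\|z_n-x^*\|^2,\quad\pi_n=\langle p,x_n-x^*\rangle.$$
The definitions of $w_n$ and $z_n$ give
$$w_n=(1-\lambda_n)x_n+\lambda_nz_n,\qquad x_{n+1}=(1-\lambda_n)x_n+\lambda_nz_{n+1}.\tag{3.7}$$

*Stepsizes.* Let $\alpha\le\delta/(n\varepsilon_n)^2$. Then $s:=\lambda_n^{5/2}\alpha^{-1/2}\ge s_n$, so $\alpha\omega(s)/s\le\delta$. Concavity gives $\omega(r)\le(r+s)\omega(s)/s$ for all $r\ge0$, and hence (3.6) holds. Since $n\varepsilon_n$ is nondecreasing, induction gives
$$\alpha_n\ge\min\{\sigma,\theta\delta/(n\varepsilon_n)^2\},\qquad 1/A_n\le C\varepsilon_n^2.\tag{3.8}$$
As $\varepsilon_n\le\varepsilon_1$, the number of rejected trials is $O(\log(n+1))$. Moreover, $\alpha_n\le\alpha_{n-1}$ implies, for $n\ge2$,
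$$A_n\le(1+2/n)A_{n-1},\qquad(1-\lambda_n)A_n\le A_{n-1}.\tag{3.9}$$

*One iteration.* Apply Lemma 2.5 with $y=(1-\lambda_n)x_n+\lambda_nx^*$, and divide by $\lambda_n^2$. With $\zeta=z_{n+1}-z_n$, convexity of $h$, (3.7) and $\delta<\frac18$ give
$$A_n\big(D_{n+1}-(1-\lambda_n)D_n\big)+Z_{n+1}\le Z_n-\tfrac14\|\zeta\|^2+R\lambda_n\langle F(z_n)-z_n,z_{n+1}-x^*\rangle+\frac{\lambda_n}{A_n}.$$
For $n=1$ the term containing $D_1$ is absent.

Write $F(z_n)-z_n=p+e$. Then $R\langle e,z_n-x^*\rangle\le-2Z_n$ and $\|e\|^2\le8Z_n$. Using $R\lambda_n\langle e,\zeta\rangle\le\frac14\|\zeta\|^2+R^2\lambda_n^2\|e\|^2$, we obtain
$$\begin{aligned}A_n\big(D_{n+1}-(1-\lambda_n)D_n\big)+Z_{n+1}\le{}&(1-2\lambda_n+8R^2\lambda_n^2)Z_n\\&+R\lambda_n\langle p,z_{n+1}-x^*\rangle+\lambda_n/A_n.\end{aligned}\tag{3.10}$$

*Energy.* By (3.8) we can fix $n_0\ge49$ such that $8R^2\lambda_n\le1$ and $\mu A_{n-1}\ge2R$ for $n\ge n_0$. The term containing $p$ in (3.10) is at most $R^2+\frac12Z_{n+1}$. Hence (3.7)–(3.10) bound $A_{n-1}D_n$, $Z_n$ and $\|x_n-x^*\|$ by a constant for $2\le n\le n_0$.

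For $n\ge n_0$ let $E_n=A_{n-1}D_n-R\pi_n+Z_n$. By (2.2) and (A2), considering $d(x_n)\le1$ and $d(x_n)>1$ separately,
$$R\pi_n\le\tfrac12A_{n-1}D_n+\frac{R^2}{2\mu A_{n-1}}.$$
Thus
$$\tfrac12A_{n-1}D_n+Z_n\le E_n+C/A_{n-1}.\tag{3.11}$$
By (3.7), $\lambda_n\langle p,z_{n+1}-x^*\rangle=\pi_{n+1}-(1-\lambda_n)\pi_n$. Therefore (3.9) and (3.10) give
$$E_{n+1}\le(1-\lambda_n)\big(E_n+\tfrac2nA_{n-1}D_n\big)+\lambda_n/A_n.$$
Insert (3.11) and use $\lambda_n\ge7/n$ to get
$$(E_{n+1})_+\le\Big(1-\frac3n\Big)(E_n)_++\frac Cn\Big(\frac1{A_{n-1}}+\frac1{A_n}\Big).$$
Now let $(u_j)$ be any sequence with $u_1\ge1$ and $j^2u_j$ nondecreasing. Lemma 2.4 and (3.11) show that, for $n\ge n_0$,
$$1/A_j\le u_j\ \text{ for all }j<n\quad\Longrightarrow\quad A_{n-1}D_n+Z_n\le Cu_n,\tag{3.12}$$
where $C$ does not depend on $(u_j)$.

By (3.8) we may take $u_j=C\varepsilon_j^2$, and this gives $\|z_n-x^*\|\le C\varepsilon_n$. By (3.7),
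$$\|x_{n+1}-x^*\|\le(1-7/n)\|x_n-x^*\|+(8/n)\|z_{n+1}-x^*\|\qquad(n\ge n_0).\tag{3.13}$$
Lemma 2.4 now gives $\|x_n-x^*\|\le C\varepsilon_n$. In particular, $x_n$ and $z_n$ stay within a constant distance of $x^*$.

*Use of (A3).* We claim that $\alpha_n\ge64/(Mn)$ for all $n$ if $M$ is a large enough constant. This implies $1/A_n\le M/n$. For $n\le n_0$ the claim follows from (3.8).

Let $n>n_0$ and assume the claim for all $j<n$. Applying (3.12) with $u_j=M/j$ gives $D_n\le CM^2/n^2$, with $C$ independent of $M$. By (A2), boundedness and (3.7), it follows that $d(w_n)\le CM/n$.

By (2.6), the left side of (3.6) is at most $\alpha\Lambda(\|X(\alpha)-w_n\|+2d(w_n))$. So the test holds if
$$\alpha\Lambda\le\delta\qquad\text{and}\qquad2\Lambda d(w_n)\alpha^{3/2}\le\delta\lambda_n^{5/2}.$$
For $\alpha\le64/(\theta Mn)$, the two left sides are at most $C/M$ and $CM^{-1/2}n^{-5/2}$. Both conditions therefore hold once $M$ is large, independently of $n$. Hence $\alpha_n\ge\min\{\alpha_{n-1},64/(Mn)\}$, which proves the claim.

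Now (3.12) gives $Z_n\le C/n$. Then (3.13) and Lemma 2.4 give $\|x_n-x^*\|\le Cn^{-1/2}$. □

The next lemma supplies functions for which this estimate cannot be improved. Put
$$\beta=\delta/8,\qquad W=160/\omega(1),\qquad c_0=\beta/(320+8\sigma+8W).$$
For standard data $(n,t)$ and $0\le i\le N$, define
$$\ell_0(x)=x(0)+G\sup_{l\ge1}x(l),\qquad V^i=\max\{0,(1+\beta)\ell_0,\ell_1,\dots,\ell_i\}.$$
Let $\Psi(r)=c_0\int_0^r\min\{s,1\}\,ds$ and $\Omega(r)=\int_0^r\omega(s)\,ds$. Writing $\bar x=x-x(0)e_0$, set
$$K(x)=\frac{\Omega(|x(0)|)+\Omega(\|\bar x\|)}{40},\qquad f^i(x)=\min_{y}\big\{\Psi(V^i(y))+K(x-y)\big\}.\tag{3.14}$$
The kernel $K$ is coercive and strictly convex, so the minimum is attained at a unique point, which we denote by $x'$.

**Lemma 3.7.** *Let $t=(\beta\varepsilon/2)^2$ with $0<\varepsilon\le\min\{\varepsilon_N,N^{-1/2}\}$. Let $f=f^N$ and $g=0$. Then:*

1. *Assumption 1.2 holds with $\mu=c_0/8$ and $\alpha(x)=\sigma$ for all $x$, and $P_\Gamma u=x^*$.*
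2. *The oracle $(f,\nabla f)$ is a chain.*
3. *If $\ell_0(x)\ge8t/\beta$, then $\nabla f(x)=\nabla f^0(x)$.*

*Proof.* The choice of $t$ gives $G=\beta\varepsilon\sqrt N\le\beta$ and $\xi=\beta\varepsilon N^{-3/2}/16$. By concavity and $\varepsilon\le\varepsilon_N$,
$$\omega(\xi)\ge\tfrac\beta{16}\sqrt N\varepsilon^3\ge Gt.\tag{3.15}$$
The estimates in the next three paragraphs hold for every $f^i$.

*Continuity of the gradient.* Let $\|y\|\ge\|\tilde y\|$ and $r=\|y-\tilde y\|>0$, so that $\|y\|\ge r/2$. The values of the map $y\mapsto\omega(\|y\|)y/\|y\|$ at these two points differ by at most $\omega(r)+2r\omega(\|y\|)/\|y\|\le5\omega(r)$. Hence $\nabla K$ has modulus $\omega/4$. The function $f^i$ is convex with subgradient $\nabla K(x-x')$ at $x$, and
$$f^i(x+e)\le f^i(x)+\langle\nabla K(x-x'),e\rangle+\tfrac14\|e\|\,\omega(\|e\|).$$
Thus $\nabla f^i(x)=\nabla K(x-x')$. For $\|e\|=\|y-x\|=r$, compare this upper bound for $f^i(y+e)$, taken at $x$, with the tangent lower bound at $y$. This gives $\langle\nabla f^i(y)-\nabla f^i(x),e\rangle\le\frac r2\omega(2r)\le r\omega(r)$, which is (A1).

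*Form of the gradient.* The function $V^i$ is $2$-Lipschitz, and it is $2G$-Lipschitz in $\bar x$. Where it is positive, its slope in the direction $e_0$ lies in $[1,1+\beta]$. Optimality in (3.14) therefore gives
$$\nabla f^i(x)=\psi v,\qquad\psi=\Psi'(V^i(x'))\le c_0,\qquad1\le v(0)\le1+\beta,\qquad\|\bar v\|\le2G,$$
where we take $v=e_0$ if $\psi=0$.

*Displacement.* Comparing this formula with $\nabla K(x-x')$, we get
$$\omega(|x(0)-x'(0)|)\le80\psi,\qquad\omega(\|\bar x-\bar x'\|)\le80G\psi.\tag{3.16}$$
Since $80c_0<\omega(1)$ and $\omega(r)\ge\omega(1)\min\{r,1\}$, it follows that $\|x-x'\|\le W\psi\le Wc_0V^i(x')$. Together with the minimality of $x'$, this gives
$$V^i(x')\le V^i(x)\le2V^i(x').\tag{3.17}$$

*Growth.* We have $\min f=0$ and $\Gamma=\{V^N=0\}$. This set contains $x^*$, so (3.2) applies. Moving in the direction $-e_0$ shows that $d(x)\le V^N(x)$. By (3.17),
$$f(x)\ge\Psi(d(x)/2)\ge\tfrac{c_0}8\min\{d(x)^2,d(x)\}.$$

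*Linesearch.* Let $y=x-\sigma\nabla f(x)$, and write $\nabla f(x)=\psi v$ and $\nabla f(y)=\tilde\psi\tilde v$. Then
$$|\tilde\psi-\psi|\le2c_0\|y'-x'\|\le2c_0(2\sigma\psi+W\psi+W\tilde\psi)\le\tfrac\beta2\psi+\tfrac12|\tilde\psi-\psi|.$$
Hence $|\tilde\psi-\psi|\le\beta\psi$. Since $\|\tilde v\|\le2$ and $\|\tilde v-v\|\le5\beta$,
$$\|\nabla f(y)-\nabla f(x)\|\le7\beta\psi\le\delta\|\nabla f(x)\|.$$
So the first trial stepsize is accepted, and assertion 1 is proved.

*Hidden constraints.* Let $x'$ be the minimizer for $f^i$. If $V^N(x')=V^i(x')$, then $x'$ is also the minimizer for $f$, because $V^N\ge V^i$. In that case $f$ and $f^i$ have the same value and the same gradient at $x$.

This equality holds whenever $V^i(x')\ge4t/\beta$, since then
$$\ell_j(x')\le\ell_0(x')+2t\le\frac{V^i(x')}{1+\beta}+2t\le V^i(x')\qquad(1\le j\le N).$$
With $i=0$ and (3.17), this proves assertion 3.

If instead $V^i(x')<4t/\beta$, then (3.15) and (3.16) give $\omega(\|\bar x-\bar x'\|)\le Gt\le\omega(\xi)$. For $i\ge1$ and $|x|_{m_i}\le\xi$ we obtain $|x'|_{m_i}\le2\xi$, and (3.3) gives $V^N(x')=V^i(x')$. This proves assertion 2. □

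**Theorem 3.8.** *Let $\omega$ be any modulus, $0<\mu\le c_0/8$ and $0<a\le\sigma$. Consider the problems in $\ell^2$ that satisfy Assumption 1.2 and (2.1). Let $\mathcal E_n$ be the infimum, over all methods, of the worst-case value of $\mathbb E\|\hat x_n-x^*\|$ on this class. Then*
$$\frac\delta{256}\min\{\varepsilon_n,n^{-1/2}\}\le\mathcal E_n\le C\min\{\varepsilon_n,n^{-1/2}\},$$
*with $C$ independent of $n$. In particular,*
$$\mathcal E_n=o(n^{-1/2})\quad\Longleftrightarrow\quad\omega(s)=o(\sqrt s)\ \text{ as }s\downarrow0.$$

*Proof.* Algorithm 3 uses $O(n)$ queries in $n$ iterations, and $n\varepsilon_n$ is nondecreasing. So Theorem 3.6 gives the upper bound.

For the lower bound, apply Lemma 3.7 with $\varepsilon=\min\{\varepsilon_{2n},(2n)^{-1/2}\}\ge\frac12\min\{\varepsilon_n,n^{-1/2}\}$. By (3.4), the error is at least $\sqrt t/4=\delta\varepsilon/64$ with probability at least $\frac12$.

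Finally, put $a_n=\sqrt n\,\varepsilon_n$ and $y_n=n\omega(n^{-2})$. Equation (2.5) becomes $n\omega(a_nn^{-2})=a_n^3$. If $a_n\le1$, then $a_ny_n\le a_n^3\le y_n$. If $a_n\ge1$, then $a_n^2\le y_n$. Hence $a_n\to0$ exactly when $y_n\to0$. By monotonicity of $\omega$, this means $\omega(s)=o(\sqrt s)$. □

## 4. APPLICATIONS

We first apply the construction to Algorithm 2. Its worst-case error is bounded below in terms of $\gamma_n$ alone, whatever the inertial coefficients and the modulus.

**Theorem 4.1.** *Run Algorithm 2 from $x_{-1}=x_0=x_1$ with nonincreasing $\gamma_n$. For every modulus $\omega$ and all sufficiently large $n$, some problem in the class of Theorem 3.8 satisfies*
$$\|x_n-x^*\|\ge\sqrt{\delta\gamma_n}/150.$$

*Proof.* Consider any problem from Lemma 3.7, and put $Y=\ell_0+2t$. The function $Y$ is $2$-Lipschitz, it is affine on every segment that ends at $u$, and $Y(u)\ge\frac14$. Also $V^N\le2Y_+$. By (3.17),
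$$\|x-Jx\|\le2\sigma c_0V^N(x)\le\tfrac\beta2Y(x)_+,$$
so $Y(Jx)\ge Y(x)-\frac14Y(x)_+$. Moreover, $Y(w_j)\ge Y(x_j)-4\tau_j$.

Let $\chi(r)=\min\{r,r/2\}$. By induction $Y(x_j)\ge r_j$, where
$$r_1=\tfrac14,\qquad r_{j+1}=\tfrac14\gamma_j+(1-\gamma_j)\chi(r_j-4\tau_j).$$
This sequence does not depend on $N$, $t$ or the hidden indices.

For all large $j$ we have $32\tau_j\le\gamma_j$. For such $j$, the inequality $r_j<4\tau_j$ implies $r_{j+1}\ge r_j+\gamma_j/8$. It cannot hold for all large $j$, since $\sum\gamma_j=\infty$. The opposite inequality implies $r_{j+1}\ge\gamma_{j+1}/4\ge4\tau_{j+1}$. So there is an index $n_1$, depending only on $(\gamma_j)$ and $(\tau_j)$, such that
$$Y(w_j)\ge\gamma_j/8,\qquad Y(Jw_j)\ge\gamma_j/16\qquad(j\ge n_1).$$

Given a large $n$, use the standard data $(2n_1,t)$ with $t=\beta\gamma_n/160$. These are admissible in Lemma 3.7 because $n_1$ is fixed and $\gamma_n\to0$. For $n_1\le j<n$, both $w_j$ and $Jw_j$ satisfy $\ell_0\ge8t/\beta$. The gradients at these points are therefore those of $f^0$, which does not depend on the hidden indices.

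Every stepsize equals $\sigma$. Hence $x_n$ is the output of a deterministic method that makes at most $2n_1$ queries and then continues with $f^0$. By (3.4), some choice of the indices gives $\|x_n-x^*\|\ge\sqrt t/4\ge\sqrt{\delta\gamma_n}/150$. □

Since $\sum\gamma_n=\infty$, this worst-case error is not $O(n^{-q})$ for any $q>\frac12$, even for Lipschitz gradients. Algorithm 3 has such a rate for every Hölder exponent $\nu>\frac12$.

Next we consider the extreme learning machine used for classification in [6], with hidden layer matrix $\mathbf H$ and target vector $\mathbf T$. We also allow a more robust loss than the square:
$$f(x)=\sum_i|(\mathbf Hx-\mathbf T)_i|^{1+\nu},\qquad g(x)=\lambda\|x\|_1,\qquad\phi(x)=\tfrac12\|x\|_2^2,$$
where $0<\nu\le1$ and $\lambda>0$. Condition (A1) holds with $\omega(s)=Ls^\nu$ for some $L$, and $\Gamma$ is compact.

To check (A2), let $U(x)=g(x)-g(x^*)+\langle\nabla f(x^*),x-x^*\rangle$. This function is nonnegative and polyhedral. The loss is strongly convex on bounded sets, so on the set $\{d\le1\}$ we have, for some $c>0$,
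$$h(x)-\min h\ge c\|\mathbf H(x-x^*)\|^2+U(x).$$
It follows that $\Gamma=\{x:\mathbf Hx=\mathbf Hx^*,\ U(x)\le0\}$. Hoffman's theorem [20] bounds the distance to a nonempty polyhedron by a constant times the largest violation of its defining constraints. Hence $d(x)^2\le C(h(x)-\min h)$ on $\{d\le1\}$, and convexity extends this to (A2).

By Theorem 3.6, the output weights computed by Algorithm 3 converge to the minimum-norm solution at the rate $O(n^{-(1+3\nu)/(6-2\nu)})$, without knowledge of $L$ or $\mu$. Our lower bounds concern classes in $\ell^2$, and they do not exclude faster convergence on a fixed finite-dimensional data set.

## 5. CONCLUSIONS

We have found the optimal worst-case order of strong convergence for viscosity approximation under error bounds. For nonexpansive and strongly quasi-nonexpansive mappings, the iteration without inertia is already optimal among all methods. For bilevel problems with linesearch and quadratic growth, the optimal order is $\min\{\varepsilon_n,n^{-1/2}\}$, and Algorithm 3 attains it for all moduli at once. An improvement over $n^{-1/2}$ is possible precisely when the modulus of the gradient is $o(\sqrt s)$.

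## REFERENCES

[1] Halpern, B. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* **73** (1967), 957–961.

[2] Moudafi, A. Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **241** (2000), 46–55.

[3] Sabach, S.; Shtern, S. A first order method for solving convex bilevel optimization problems. *SIAM J. Optim.* **27** (2017), 640–660.

[4] Shehu, Y.; Vuong, P. T.; Zemkoho, A. An inertial extrapolation method for convex simple bilevel optimization. *Optim. Methods Softw.* **36** (2021), 1–19.

[5] Bello Cruz, J. Y.; Nghia, T. T. On the convergence of the forward–backward splitting method with linesearches. *Optim. Methods Softw.* **31** (2016), 1209–1238.

[6] Sae-jia, P.; Suantai, S. A double inertial fixed point algorithm with linesearch and its application to machine learning for data classification. *Carpathian J. Math.* **42** (2026), no. 2, 9–26.

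[7] Zhang, H.; Chen, L.; Xu, J.; Zhang, J. Functionally constrained algorithm solves convex simple bilevel problems. arXiv:2409.06530.

[8] Lieder, F. On the convergence rate of the Halpern-iteration. *Optim. Lett.* **15** (2021), 405–418.

[9] Park, J.; Ryu, E. K. Exact optimal accelerated complexity for fixed-point iterations. *Proc. ICML* (2022).

[10] Borwein, J. M.; Li, G.; Tam, M. K. Convergence rate analysis for averaged fixed point iterations in the presence of Hölder regularity. arXiv:1510.06823.

[11] Barros, P.; Guigues, V.; Behling, R.; Santos, L.-R. New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451.

[12] Pang, C. H. J. First order constrained optimization algorithms with feasibility updates. arXiv preprint (2015).

[13] Chen, P.; Shi, X.; Jiang, R.; Wang, J. Penalty-based methods for simple bilevel optimization under Hölderian error bounds. arXiv:2402.02155.

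[14] Boţ, R. I.; Chenchene, E.; Csetnek, E. R.; Hulett, D. A. Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics. arXiv:2505.14389.

[15] Shehu, Y. Strong hierarchical selection for inertial forward–backward at the critical Tikhonov exponent. arXiv:2611.40145.

[16] Nemirovski, A. S.; Yudin, D. B. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] Guzmán, C.; Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* **31** (2015), 1–14.

[18] Diakonikolas, J.; Guzmán, C. Lower bounds for parallel and randomized convex optimization. *J. Mach. Learn. Res.* **21** (2020).

[19] Nesterov, Yu. Universal gradient methods for convex optimization problems. *Math. Program.* **152** (2015), 381–404.

[20] Hoffman, A. J. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* **49** (1952), 263–265.
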